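\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Cycles and convergence for DC programs]{Cycles and convergence of stationary proximal-type algorithms for definable DC programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study first-order methods for minimizing $f=\varphi+g-h$, with $\varphi$ smooth and $g,h$ convex. We call a method stationary if it queries each component once per iteration and combines the answers by a consistent, nondegenerate linear recurrence with constant coefficients. For smooth components whose curvatures range over given open intervals, with zero an admissible total curvature, we prove that cycles are the only obstruction to convergence. Bounded runs converge for all definable objectives, in all dimensions, if and only if the method has no nonconstant periodic run on a semi-algebraic program. For a family of inertial proximal algorithms with arbitrary finite memory we compute an explicit margin. When it is positive, bounded sequences converge for definable data, even if $g$ and $h$ are both nonsmooth. When it is negative, there is a cycle. This gives the exact stepsize threshold of the algorithm of Maing\'e and Moudafi. Finally, on an ill-conditioned family of quadratics, a stationary method that never cycles on smooth DC programs is asymptotically at most twice as fast as the DC algorithm, and the factor two is sharp.
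\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. Our subject is the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ \{f(x):=\varphi(x)+g(x)-h(x)\},\tag{$P(\varphi,g,h)$}
\end{equation}
in which $\varphi$ has a Lipschitz gradient and $g,h$ are convex.

The basic method for $\varphi=0$ is the DC algorithm (DCA) \cite{PL}. Its descendants include the proximal algorithm of An and Nam \cite{AN}, the inertial algorithms of Maing\'e and Moudafi \cite{MM} and of de Oliveira and Tcheou \cite{OT}, the extrapolated algorithm of Wen, Chen and Pong \cite{WCP}, and the double-proximal algorithm of Banert and Bo\c t \cite{BB}. Related inertial schemes appear in \cite{LFP,OCBP,YN}.

Convergence of the iterates is usually proved by finding a Lyapunov function and applying the Kurdyka--{\L}ojasiewicz (K{\L}) inequality \cite{ABS}. Wu, Dinh, Jiao, Kim and Zhu \cite{W} did this for a proximal algorithm with linesearch. They also pointed out that convergence of the Maing\'e--Moudafi algorithm was open for general DC functions, and proved it when $\nabla h$ is Lipschitz. Such proofs give sufficient conditions on the parameters. Outside these conditions one does not know whether the algorithm fails or a better Lyapunov function is missing. In particular, one does not know how much inertia is allowed, or how much speed it can provide.

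More is known in convex optimization, where algorithms have been studied as linear systems in feedback with a gradient \cite{LRP}. Goujaud, Dieuleveut and Taylor \cite{GDT} search numerically for cycles, as a complement to the search for Lyapunov functions. They use cycles to rule out acceleration of the heavy-ball method in \cite{GTD}; see also \cite{PT}. Kharitenko and Scherer \cite{KS} proved that the Zames--Falb stability test is exact when the dimension is unrestricted. That theorem concerns stability of a single equilibrium, whereas a nonconvex problem can have a continuum of critical points along which the iterates might drift. For DC programs, worst-case bounds for boosting with a fixed step are obtained in \cite{AKT}.

We prove three results. The first concerns all \emph{stationary} methods, which have constant coefficients and query each component once per iteration (Definition~\ref{def}). Suppose that the components are smooth, with curvatures in prescribed open intervals whose sum contains zero. If the method has no cycle on a semi-algebraic program of any dimension, then all its bounded runs converge whenever $f$ is definable (Theorem~\ref{main}). No Lyapunov function has to be found: the absence of cycles forces an energy inequality for $f$ itself.

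The second result makes the criterion explicit for inertial proximal algorithms, apart from a boundary case (Theorem~\ref{inertial}). Its convergence statement allows definable $g$ and $h$ that are both nonsmooth. It settles the question in \cite{W} for bounded sequences and definable data, at every stepsize except the threshold itself (Corollary~\ref{cor:MM}). The third result shows that a stationary method without cycles on smooth DC programs can asymptotically at best halve the number of iterations of DCA on a family of ill-conditioned quadratics (Theorem~\ref{speed}).

Section~\ref{Sec:2} collects the tools. Sections~\ref{Sec:3}, \ref{Sec:4} and \ref{Sec:5} contain the three results. Section~\ref{Sec:6} treats penalized regression, and Section~\ref{Sec:7} concludes.

\section{Preliminaries}\label{Sec:2}

We write $\partial$ for the limiting subdifferential, $h^*$ for the convex conjugate, and $\prox_{\lambda g}=(I+\lambda\partial g)^{-1}$. \emph{Definable} means definable in one fixed o-minimal structure on the real field; see \cite{BDLS}. Semi-algebraic functions are definable.

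Let $\mu<L$. A function $F:\R^n\to\R$ has \emph{curvature in $[\mu,L]$} if $F-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex. Its gradient is then Lipschitz. For an open interval $I$, let $\mathcal F(I)$ be the class of functions with curvature in some compact subinterval of $I$. Thus $\mathcal F((0,\infty))$ consists of the strongly convex functions with Lipschitz gradient.

For $z=(x,p)$ and $z'=(x',p')$ in $\R^n\times\R^n$, put $\omega(z,z')=\langle p,x'\rangle-\langle p',x\rangle$ and
\begin{equation}\label{N}
N_{\mu,L}(z)=\frac{\langle p-\mu x,Lx-p\rangle}{2(L-\mu)}
=\frac{L-\mu}{8}\|x\|^2-\frac{\|p-\frac{L+\mu}2x\|^2}{2(L-\mu)}.
\end{equation}
The next lemma is a form of the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}.

\begin{lemma}\label{interp}
Consider finitely many pairs $z_k=(x_k,p_k)$ and numbers $F_k$, and put $\Theta_k=F_k-\frac12\langle p_k,x_k\rangle$.
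\begin{itemize}
\item[{\bf (a)}] There is a function $F$ with curvature in $[\mu,L]$, $F(x_k)=F_k$ and $\nabla F(x_k)=p_k$ if and only if
\begin{equation}\label{int}
\Theta_l-\Theta_k-\tfrac12\omega(z_k,z_l)+N_{\mu,L}(z_l-z_k)\ge0\quad\text{for all }k,l.
\end{equation}
It can be chosen semi-algebraic, with $F-\frac L2\|\cdot\|^2$ Lipschitz.
\item[{\bf (b)}] If $\langle p_k,x_l-x_k\rangle<0$ for all $k\ne l$, then \eqref{int} holds with $F_k=0$ for all small $\mu>0$ and all large $L$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf (a)} Put $\ell=L-\mu$, $H_k=\frac L2\|x_k\|^2-F_k$ and $s_k=Lx_k-p_k$. With $k$ and $l$ exchanged, \eqref{int} reads
$$H_l\ge H_k+\langle s_k,x_l-x_k\rangle+\tfrac1{2\ell}\|s_l-s_k\|^2 .$$
Every convex function with $\ell$-Lipschitz gradient satisfies this inequality, which proves necessity. Conversely, the inequality shows that the $l$-th term of
$$H_0(x)=\max_k\big\{H_k+\tfrac1{2\ell}\|s_k\|^2+\langle s_k,x-x_k\rangle\big\}$$
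is active at $x_l-s_l/\ell$. Hence $H(x)=\min_y\{H_0(y)+\frac\ell2\|x-y\|^2\}$ has value $H_l$ and gradient $s_l$ at $x_l$. Take $F=\frac L2\|\cdot\|^2-H$.

{\bf (b)} As $\mu\to0$ and $L\to\infty$, the left side of \eqref{int} tends to $-\langle p_k,x_l-x_k\rangle$.
\end{proof}

Let $\Psi$ be proper, lower semicontinuous and definable, let $\Psi^*\in\R$, and let $U$ be a ball. By \cite[Corollary 9 and Theorem 11]{BDLS}, $\Psi$ has finitely many critical values, and
\begin{equation}\label{KL}
\theta'(|\Psi(Z)-\Psi^*|)\,\operatorname{dist}(0,\partial\Psi(Z))\ge1\quad\text{if }Z\in U,\ 0<|\Psi(Z)-\Psi^*|<\epsilon .
\end{equation}
Here $\epsilon>0$, and $\theta$ is definable, continuous and increasing on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$, with $\theta(0)=0$. Since $\theta'$ is monotone near $0$, we may take $\theta$ concave. We use the following variant of the usual K{\L} argument.

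\begin{lemma}\label{lem:KL}
Let $\{Z^k\}$ be bounded with $\Psi(Z^k)\to\Psi^*$, and let $\delta_k\ge0$. Suppose that, for some $C>0$ and all large $k$,
$$\operatorname{dist}(0,\partial\Psi(Z^k))\le C\delta_k,\qquad T_k:=\sum_{l\ge k}\delta_l^2\le C\big(|\Psi(Z^k)-\Psi^*|+\delta_k^2\big).$$
Then $\sum_k\delta_k<\infty$.
\end{lemma}

\begin{proof}
Let $k$ be large and $T_k>0$. Either $T_k\le2C\delta_k^2$, or $|\Psi(Z^k)-\Psi^*|\ge T_k/(2C)$. In the second case \eqref{KL} gives $C\delta_k\theta'(T_k/(2C))\ge1$. So the concave function $\tilde\theta(t)=2C^2\theta(t/(2C))+2\sqrt{2Ct}$ satisfies $\tilde\theta'(T_k)\delta_k\ge1$ in both cases. Therefore
$\delta_k\le\tilde\theta'(T_k)(T_k-T_{k+1})\le\tilde\theta(T_k)-\tilde\theta(T_{k+1})$, and we sum over $k$.
\end{proof}

\section{Stationary algorithms without cycles}\label{Sec:3}

We work with a sum $f=f_1+\dots+f_r$. Fix open intervals $I_1,\dots,I_r$ such that
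\begin{equation}\label{flat}
0\in I_1+\dots+I_r .
\end{equation}
A program, of any dimension $n$, is \emph{admissible} if $f_i\in\mathcal F(I_i)$ for all $i$. For \eqref{problem} one takes $(f_1,f_2,f_3)=(\varphi,g,-h)$ and, for instance, the intervals $(-L,L)$, $(0,\infty)$ and $(-\infty,0)$.

At iteration $k$ a method produces points $x_i^k$ and gradients $p_i^k=\nabla f_i(x_i^k)$, by explicit or proximal steps. We write $z_i^k=(x_i^k,p_i^k)$ and $z^k=(z_1^k,\dots,z_r^k)\in(\R^n)^{2r}$. Real matrices act on such tuples blockwise.

\begin{definition}\label{def}
A \emph{stationary method} is a recurrence
\begin{equation}\label{rec}
R_0z^k+R_1z^{k+1}+\dots+R_dz^{k+d}=0,\qquad R_l\in\R^{r\times2r},\quad d\ge1,
\end{equation}
for which $R(\zeta)=\sum_lR_l\zeta^l$ has the following properties.
\begin{itemize}
\item[(M1)] $\ker R(1)=\mathcal S:=\{z: x_1=\dots=x_r,\ p_1+\dots+p_r=0\}$.
\item[(M2)] $R(\zeta)$ has rank $r$ whenever $|\zeta|=1$.
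\end{itemize}
A \emph{run} is a solution $\{z^k\}_{k\ge0}$ of \eqref{rec} with $p_i^k=\nabla f_i(x_i^k)$ for all $i,k$. A \emph{cycle} is a nonconstant periodic run.
\end{definition}

Condition (M1) says that fixed points correspond to critical points. Condition (M2) excludes an undamped oscillation that is present whatever the data. For example, the algorithm of \cite{AN} with stepsize $\lambda$ is
$$x_1^k=x_2^k=x_3^k,\qquad x_2^{k+1}-x_2^k+\lambda(p_1^k+p_2^{k+1}+p_3^k)=0 .$$
With constant parameters, the definition also covers DCA, the algorithms of \cite{BB,MM,OT,WCP}, the heavy-ball and Nesterov methods, and Douglas--Rachford splitting. The initial memory is arbitrary.

For a run, put $\delta_k=\sum_{l=0}^{d-1}\|z^{k+l+1}-z^{k+l}\|$.

\begin{theorem}\label{main}
Assume \eqref{flat}. For every stationary method, the following are equivalent.
\begin{itemize}
\item[{\bf (a)}] There is no cycle on any admissible program with semi-algebraic $f_i$ and coercive $f$.
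\item[{\bf (b)}] For every admissible program there are $C>0$ and $P\in\mathbb N$ such that every run satisfies
\begin{equation}\label{energy}
\sum_{k=s}^{t-P}\|z^{k+1}-z^k\|^2\le C\big(|f(x_1^s)-f(x_1^t)|+\delta_s^2+\delta_t^2\big)\qquad(s\le t).
\end{equation}
\item[{\bf (c)}] On every admissible program with definable $f$, every bounded run has finite length, and $x_1^k,\dots,x_r^k$ converge to one critical point of $f$.
\end{itemize}
\end{theorem}

We call such a method \emph{cycle-free}. The main implication is (a)$\Rightarrow$(b). We close a piece of a run into a periodic solution of \eqref{rec}. This violates the interpolation inequalities by one scalar defect for each component, and the defects add up, approximately, to the change of $f$. By \eqref{flat}, a slow rotation in two extra dimensions can move defect from one component to another. So only the sum of the defects can prevent a cycle.

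We first fix notation. Take an admissible program, and $c_i\in I_i$ with $\sum_ic_i=0$. Choose a compact subinterval of $I_i$ containing $c_i$ and the curvature bounds of $f_i$. Enlarge it about its midpoint to $[\mu_i,L_i]\subset I_i$, and put $N_i=N_{\mu_i,L_i}$. Then $\sum_iL_i>0$. By \eqref{N}, the enlargement adds a positive definite form to $N$. Hence there is $\eta>0$ with $N_i(1,c_i)\ge\eta$ and
\begin{equation}\label{slack}
\Theta_i(z')-\Theta_i(z)-\tfrac12\omega(z,z')+N_i(z'-z)\ge\eta\|z'-z\|^2
\end{equation}
for all $z,z'$ in the graph of $\nabla f_i$, where $\Theta_i(x,p)=f_i(x)-\frac12\langle p,x\rangle$.

Constants $C,C_1,C_2$, and those in $O(\delta)$ and $O(\delta^2)$, depend only on the method and on these data. Along a run, $R(1)z^k=\sum_lR_l(z^k-z^{k+l})$. So (M1) gives
\begin{equation}\label{near}
\|x_i^k-x_1^k\|+\|p_1^k+\dots+p_r^k\|\le C\delta_k,\qquad\|\nabla f(x_1^k)\|\le C\delta_k .
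\end{equation}
For a $K$-periodic sequence $u=\{u^k\}$ of tuples, in any dimension, define
$$G_i(u,j)=\sum_{k\bmod K}\Big[N_i(u_i^{k+j}-u_i^k)-\tfrac12\omega(u_i^k,u_i^{k+j})\Big].$$
This quantity is additive under orthogonal direct sums of sequences. The next lemma is the symmetrization used for cycles in \cite{GTD}; compare \cite{KS}.

\begin{lemma}\label{sym}
Let $u$ be a nonconstant $K$-periodic solution of \eqref{rec} with $G_i(u,j)\ge0$ for all $i$ and $0<|j|\le K/2$. Then {\rm(a)} fails.
\end{lemma}

\begin{proof}
The sequence $\mathbf u^k=u^k\oplus u^{k+1}\oplus\dots\oplus u^{k+K-1}$ also solves \eqref{rec}. For its $i$-th pairs, with all $\Theta_k=0$, the left side of \eqref{int} equals $G_i(u,l-k)\ge0$. Lemma~\ref{interp} gives semi-algebraic components on which $\mathbf u$ is a cycle. Their sum is coercive because $\sum_iL_i>0$.
\end{proof}

\begin{lemma}[Closing a run]\label{close}
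Given a run and $s\le t$, put $\delta=\delta_s+\delta_t$ and
$$S_i(j)=\sum_{k:\ k,\,k+j\in[s,t+d]}\|z_i^{k+j}-z_i^k\|^2 .$$
There are numbers $\alpha_i$ with $|\sum_i\alpha_i|\le|f(x_1^s)-f(x_1^t)|+C_1\delta^2$ and, for all large $K$, $K$-periodic solutions $u_K$ of \eqref{rec} such that, for $j\ne0$,
$$\liminf_{K\to\infty}G_i(u_K,j)\ge\tfrac\eta4S_i(j)-\alpha_ij-C_1\delta^2|j|,\qquad|G_i(u_K,j)|\le C'|j| .$$
The constant $C'$ may depend on the piece of the run, but not on $K$ or $j$.
\end{lemma}

\begin{proof}
Assume $s=0$ and put $m=t+d$. By \eqref{near}, there are $z^-,z^+\in\mathcal S$ within $C\delta$ of $z^0$ and $z^m$, with common $x$-components $x^-=x_1^0$ and $x^+=x_1^t$. Put
$$\Theta_i^-=\Theta_i(z_i^0)+\tfrac12\omega(z_i^0,z_i^-),\qquad
\Theta_i^+=\Theta_i(z_i^m)+\tfrac12\omega(z_i^m,z_i^+),$$
and $\alpha_i=\Theta_i^+-\Theta_i^--\frac12\omega(z_i^-,z_i^+)$. We have
$$\Theta_i^-+\tfrac12\langle p_i^-,x^-\rangle=f_i(x_i^0)+\tfrac12\langle p_i^0+p_i^-,x^--x_i^0\rangle=f_i(x^-)+O(\delta^2),$$
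and likewise at the other end. Since $z^\pm\in\mathcal S$, both $\sum_ip_i^\pm$ and $\sum_i\omega(z_i^-,z_i^+)$ vanish. Hence $\sum_i\alpha_i=f(x^+)-f(x^-)+O(\delta^2)$.

\emph{Step 1: extension by constants.} Let $(\hat z^k,\hat\Theta_i^k)$ equal $(z^-,\Theta_i^-)$ for $k<0$, $(z^k,\Theta_i(z_i^k))$ for $0\le k\le m$, and $(z^+,\Theta_i^+)$ for $k>m$. Suppose that points $z,z'$ are moved by $e,e'$, while $\Theta,\Theta'$ are increased by $\frac12\omega(z,e)$ and $\frac12\omega(z',e')$. Then $\Theta'-\Theta-\frac12\omega(z,z')$ changes by $\frac12\omega(z'-z,e+e')-\frac12\omega(e,e')$. So \eqref{slack} and Young's inequality give
$$\hat\Theta_i^l-\hat\Theta_i^k-\tfrac12\omega(\hat z_i^k,\hat z_i^l)+N_i(\hat z_i^l-\hat z_i^k)\ge\tfrac\eta2\|\hat z_i^l-\hat z_i^k\|^2-C\delta^2 .$$
The last term is needed only if $k$ and $l$ lie in different ranges. For $l=k+j$, this happens for at most $2|j|$ values of $k$. Put $\hat S_i(j)=\sum_{k\in\Z}\|\hat z_i^{k+j}-\hat z_i^k\|^2\ge S_i(j)$. Summing over $k$ gives
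\begin{equation}\label{hat}
\sum_{k\in\Z}\Big[N_i(\hat z_i^{k+j}-\hat z_i^k)-\tfrac12\omega(\hat z_i^k,\hat z_i^{k+j})\Big]
\ge\tfrac\eta2\hat S_i(j)-j(\Theta_i^+-\Theta_i^-)-C\delta^2|j| .
\end{equation}

\emph{Step 2: a slow return.} Define a $K$-periodic sequence $u$ by $u^k=z^k$ for $0\le k\le m$, with $u^{m+1},\dots,u^{K-1}$ equally spaced on the segment from $z^+$ to $z^-$. Fix $j$ and let $K\to\infty$. On the segment, the terms $N_i$ add up to $O(1/K)$, and the terms $\omega(u_i^k,u_i^{k+j})$ add up to $j\,\omega(z_i^+,z_i^-)+o(1)$. The remaining terms converge to those of \eqref{hat}. Therefore
\begin{equation}\label{lim}
\lim_{K\to\infty}G_i(u,j)\ge\tfrac\eta2\hat S_i(j)-\alpha_ij-C\delta^2|j| .
\end{equation}
Similarly, $V_i(j):=\sum_{k\bmod K}\|u_i^{k+j}-u_i^k\|^2$ tends to $\hat S_i(j)$. The size of $u$ and its variation over a period are bounded independently of $K$. Since $\omega(u_i^k,u_i^{k+j})=\omega(u_i^k,u_i^{k+j}-u_i^k)$, it follows that $|G_i(u,j)|+V_i(j)\le C'|j|$.

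\emph{Step 3: correction.} The residual $\sum_lR_lu^{k+l}$ vanishes for $0\le k\le t$. It is $O(1/K)$ on the segment, which lies in $\mathcal S$. At the $2d$ other indices it is at most $C\delta+O(1/K)$. Its $\ell^2$-norm over a period is thus at most $C\delta+o(1)$.

By (M2), $R(\zeta)$ has a right inverse that is uniformly bounded on the unit circle. The discrete Fourier transform therefore gives a real $K$-periodic sequence $e$ with $\|e\|_{\ell^2}\le C\delta+o(1)$ such that $u_K=u+e$ solves \eqref{rec}. Using
$$\sum_k\big[\omega(u_i^k,e_i^{k+j})+\omega(e_i^k,u_i^{k+j})\big]=\sum_k\omega(e_i^k,u_i^{k+j}-u_i^{k-j}),$$
we obtain $|G_i(u_K,j)-G_i(u,j)|\le\frac\eta4V_i(j)+C\|e\|_{\ell^2}^2$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{lemma}[Slow rotations]\label{rot}
There are numbers $\phi_i$, depending only on the method and on $c_1,\dots,c_r$, with the following property. Let $\beta>0$ and $\tau_1+\dots+\tau_r=0$. For all large $K$ there is a nonconstant $K$-periodic solution $v_K$ of \eqref{rec} in dimension two such that
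$$\lim_{K\to\infty}G_i(v_K,j)\ge\beta\eta j^2-\beta(\phi_i+\tau_i)j$$
for each $j$, and $G_i(v_K,j)\ge\frac15\beta\eta j^2-C''|j|$ for $|j|\le K/2$, with $C''$ independent of $K$ and $j$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\C$. By (M2), the orthogonal projection $\mathcal P(\vartheta)$ of $\C^{2r}$ onto $\ker R(e^{\ii\vartheta})$ is smooth in $\vartheta$. The vectors $\xi_0=(1,c_1,\dots,1,c_r)$ and $\tau=(0,\tau_1,\dots,0,\tau_r)$ lie in $\mathcal S$. Hence
$$\xi:=\mathcal P(\vartheta)(\xi_0+\ii\vartheta\tau)=\xi_0+\vartheta\big(\mathcal P'(0)\xi_0+\ii\tau\big)+O(\vartheta^2).$$
Its pairs $(x_i,p_i)$ satisfy $\im(p_i\bar x_i)=(\phi_i+\tau_i)\vartheta+O(\vartheta^2)$, where $\phi_i$ does not depend on $\tau$. Take $\vartheta=2\pi/K$ and $v_K^k=\sqrt{\beta/K}\,\vartheta^{-1}e^{\ii k\vartheta}\xi$. Then
$$G_i(v_K,j)=\beta\,\frac{|e^{\ii j\vartheta}-1|^2}{\vartheta^2}\,N_i(x_i,p_i)-\beta\,\frac{\sin j\vartheta}{\vartheta}\cdot\frac{\im(p_i\bar x_i)}{\vartheta}.$$
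Both claims follow, since $N_i(x_i,p_i)\to N_i(1,c_i)\ge\eta$ and $|e^{\ii j\vartheta}-1|\ge2|j|\vartheta/\pi$ for $|j|\le K/2$.
\end{proof}

\begin{lemma}\label{period}
Assume {\rm(a)}. For each $P\ge1$ there is $C_P$ such that every run satisfies
$\|z^{k+1}-z^k\|\le C_P\sum_{l=0}^d\|z^{k+l+P}-z^{k+l}\|$ for all $k$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of pieces $z^0,\dots,z^{P+d}$ of runs with $\epsilon:=\max_l\|z^l-z^0\|>0$ and $\sum_{l=0}^d\|z^{l+P}-z^l\|/\epsilon\to0$. By \eqref{near}, some $\bar z\in\mathcal S$ lies within $C\epsilon$ of $z^0$. The points $u^l=(z^l-\bar z)/\epsilon$ are bounded and satisfy \eqref{rec}. Their pairs lie on the gradient graphs of the functions
$$x\mapsto\epsilon^{-2}\big[f_i(\bar x+\epsilon x)-\epsilon\langle\bar p_i,x\rangle\big],$$
which have curvature in $[\mu_i,L_i]$. After adding constants, the values of these functions at the points concerned are bounded too. Pass to a convergent subsequence. The limit is nonconstant, satisfies \eqref{int}, and has $u^{l+P}=u^l$ for $0\le l\le d$. It extends to a $P$-periodic solution of \eqref{rec}. By Lemma~\ref{interp}, this contradicts (a).
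\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf (a)$\Rightarrow$(b).} Use the notation of Lemma~\ref{close}. Let $E>|f(x_1^s)-f(x_1^t)|+\delta^2$ and $\beta=(C_1+1)E/\eta$. Then $\Gamma:=\sum_i(\alpha_i+\beta\phi_i)$ satisfies $|\Gamma|\le C_2E$, where we may take $C_2$ to be a positive integer.

Fix an index $i_0$. Choose $\tau_i$ so that $\alpha_i+\beta(\phi_i+\tau_i)$ equals $\Gamma$ for $i=i_0$ and $0$ otherwise. Then $\sum_i\tau_i=0$. For $w_K=u_K\oplus v_K$ and $j\ne0$, Lemmas~\ref{close} and \ref{rot} give
$$\liminf_{K\to\infty}G_i(w_K,j)\ge
\begin{cases}Ej^2,&i\ne i_0,\\[2pt] \frac\eta4S_{i_0}(j)+Ej^2-C_2E|j|,&i=i_0.\end{cases}$$
The uniform bounds in these lemmas give a number $J$, independent of $K$, such that $G_i(w_K,j)\ge0$ for $J\le|j|\le K/2$. If all the displayed lower bounds were positive, Lemma~\ref{sym} would apply to $w_K$ for large $K$, contrary to (a). As $S_{i_0}$ is even, there is therefore an integer $j$ with
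$$1\le j\le C_2,\qquad S_{i_0}(j)\le4C_2^2E/\eta .$$
This $j$ divides $P:=C_2!$, so the triangle inequality gives $S_{i_0}(P)\le P^2S_{i_0}(j)$. Since $i_0$ was arbitrary, $\sum_iS_i(P)\le CE$. Now square the inequality of Lemma~\ref{period}, sum it over $s\le k\le t-P$, and let $E$ decrease to its lower bound. This proves \eqref{energy}.

{\bf (b)$\Rightarrow$(c).} For a bounded run the right side of \eqref{energy} is bounded, so $\sum_k\delta_k^2<\infty$. By \eqref{near}, all cluster points of $\{x_1^k\}$ are critical. There are finitely many critical values, and $f(x_1^{k+1})-f(x_1^k)\to0$. Hence $f(x_1^k)$ has a limit $f^*$. Letting $t\to\infty$ in \eqref{energy} gives
$$\sum_{k\ge s}\delta_k^2\le C\big(|f(x_1^s)-f^*|+\delta_s^2\big).$$
Lemma~\ref{lem:KL} with $\Psi=f$ yields $\sum_k\delta_k<\infty$. The rest follows from \eqref{near}.

{\bf (c)$\Rightarrow$(a).} A cycle is bounded and has infinite length.
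\end{proof}

Consider now the \emph{DC setting}: $r=2$, $(f_1,f_2)=(g,-h)$, $I_1=(0,\infty)$ and $I_2=(-\infty,0)$. For nonsmooth $g,h$, a run is defined by $p_1^k\in\partial g(x_1^k)$ and $-p_2^k\in\partial h(x_2^k)$. Goebel's self-dual smoothing \cite{Go} transfers the theorem to this case. For $0<\epsilon<1$ put
$$T_\epsilon(x_1,p_1,x_2,p_2)=(x_1+\epsilon p_1,\ p_1+\epsilon x_1,\ x_2-\epsilon p_2,\ p_2-\epsilon x_2).$$

\begin{corollary}\label{cor:ns}
Let $R$ be cycle-free in the DC setting. Then all bounded runs of $RT_\epsilon$ converge, for all proper, lower semicontinuous, convex and definable $g,h$. The same holds for $R$ itself if all stationary methods with coefficients near those of $R$ are cycle-free.
\end{corollary}

\begin{proof}
The map $T_\epsilon$ is invertible and preserves $\mathcal S$, so $RT_\epsilon^{\pm1}$ are stationary methods. The definable function
$$\tilde g(x)=(1-\epsilon^2)\min_y\big\{g(y)+\tfrac1{2\epsilon}\|x-y\|^2\big\}+\tfrac\epsilon2\|x\|^2$$
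has curvature in $[\epsilon,1/\epsilon]$, and $\nabla\tilde g(x+\epsilon p)=p+\epsilon x$ for $p\in\partial g(x)$. Define $\tilde h$ likewise. Then $T_\epsilon$ maps runs of $RT_\epsilon$ on $g-h$ to runs of $R$ on $\tilde g-\tilde h$, and Theorem~\ref{main} applies. For the second claim, apply the first to $RT_\epsilon^{-1}$ with $\epsilon$ small.
\end{proof}

\section{Convergence of inertial proximal algorithms}\label{Sec:4}

In this section $\nabla\varphi$ is $L$-Lipschitz with $L\ge0$, $g$ is proper, lower semicontinuous and convex, and $h$ is finite and convex. A point $x$ is \emph{critical} if $\nabla\varphi(x)+\partial g(x)$ meets $\partial h(x)$. We write $\Delta^k=x^{k+1}-x^k$.

\begin{framed}
\begin{algorithm}\label{alg}
$\quad$\\
{\bf Initialization.} Choose $\lambda>0$ and real weights $e_0,\dots,e_m$ with sum $1$ and $e_0e_m\ne0$. Choose real $a_0,\dots,a_\ell$ and $b_0,\dots,b_\ell$ such that all roots of $\zeta^{\ell+1}-\sum_ja_j\zeta^{\ell-j}$ lie in the open unit disc. Choose the required initial values of $x$ and $w$ arbitrarily.\\
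{\bf Iteration $k$} ($k=0,1,2,\dots$).

{\sc Step 1.} Put $y^k=\sum_{j=0}^me_jx^{k-j}$ and take any $q^k\in\partial h(y^k)$.

{\sc Step 2.} $x^{k+1}=\prox_{\lambda g}\big(x^k+w^k-\lambda(\nabla\varphi(y^k)-q^k)\big)$.

{\sc Step 3.} $w^{k+1}=\sum_{j=0}^\ell\big(a_jw^{k-j}+b_j\Delta^{k-j}\big)$.
\end{algorithm}
\end{framed}

For $|\zeta|=1$ define
$$E(\zeta)=\sum_je_j\zeta^{-j},\qquad M(\zeta)=1-\frac{\sum_jb_j\zeta^{-j}}{\zeta-\sum_ja_j\zeta^{-j}},\qquad\Pi=\re(M\overline E)-\frac{\lambda L}2|E|^2 .$$
With $e_{m+1}=0$, the \emph{margin} of the algorithm is
$$\mathfrak m=\min\Big\{\min_{|\zeta|=1}\Pi(\zeta),\ \min_{0\le j\le m}(e_j-e_{j+1})\Big\}.$$

\begin{theorem}\label{inertial}
The following hold for Algorithm~\ref{alg}.
\begin{itemize}
\item[{\bf (a)}] If $\mathfrak m>0$ and $\varphi,g,h$ are definable, then every bounded sequence $\{x^k\}$ has finite length and converges to a critical point.
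\item[{\bf (b)}] If $\mathfrak m<0$, then the algorithm generates a nonconstant periodic sequence $\{x^k\}$ on some program with $\varphi=\frac L2\|\cdot\|^2$, semi-algebraic $g,h\in\mathcal F((0,\infty))$, and coercive $f$.
\end{itemize}
\end{theorem}

We use the strict Kalman--Yakubovich--Popov lemma \cite[Theorem 2]{Ra}. Let $A$ be a real matrix with no eigenvalue on the unit circle, $B$ a real column, and $\Sigma(\sigma,\Delta)$ a quadratic form. Suppose that the Hermitian extension of $\Sigma$ is positive at $((\zeta I-A)^{-1}B,1)$ for all $|\zeta|=1$. Then there are a quadratic form $Q$ and $c>0$ with
\begin{equation}\label{KYP}
Q(A\sigma+B\Delta)-Q(\sigma)\le\Sigma(\sigma,\Delta)-c\big(\|\sigma\|^2+\|\Delta\|^2\big).
\end{equation}
Applying the K{\L} inequality to a function that involves $h^*$, as we do below, is an idea from \cite{BB,LPT}.

\begin{proof}
{\bf (a)} By {\sc Step 2},
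\begin{equation}\label{p}
p^{k+1}:=\lambda^{-1}(w^k-\Delta^k)-\nabla\varphi(y^k)+q^k\in\partial g(x^{k+1}).
\end{equation}
For $k>m$ and $0\le j\le m$ put
\begin{align*}
D_j^k&=g(x^{k-j})-g(x^{k+1})-\langle p^{k+1},x^{k-j}-x^{k+1}\rangle\ge0,\\
W_k&=\varphi(y^k)+\sum_je_jg(x^{k-j})-h(y^k).
\end{align*}
Note that
$$v^k:=y^{k+1}-y^k=\sum_je_j\Delta^{k-j}=\sum_j(e_j-e_{j+1})(x^{k+1}-x^{k-j}).$$
In the same way, the increment of $\sum_je_jg(x^{k-j})$ equals $\langle p^{k+1},v^k\rangle-\sum_j(e_j-e_{j+1})D_j^k$. The descent lemma for $\varphi$, the convexity of $h$ and \eqref{p} now give
\begin{equation}\label{W}
W_{k+1}-W_k\le-\Sigma_k-\mathfrak m\sum_jD_j^k,\qquad\Sigma_k:=\frac1\lambda\langle\Delta^k-w^k,v^k\rangle-\frac L2\|v^k\|^2 .
\end{equation}

Let $\sigma^k$ list $\Delta^{k-1},\dots,\Delta^{k-\max(m,\ell)}$ and $w^k,\dots,w^{k-\ell}$. Then $\sigma^{k+1}=A\sigma^k+B\Delta^k$, where $A$ has spectral radius less than $1$. Also $\Sigma_k$ is a quadratic form in $(\sigma^k,\Delta^k)$, whose Hermitian extension at $((\zeta I-A)^{-1}B,1)$ equals $\Pi(\zeta)/\lambda>0$. Apply \eqref{KYP} in each coordinate and put $\mathcal L_k=W_k+Q(\sigma^k)$. By \eqref{W}, for some $c>0$,
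\begin{equation}\label{dec}
\delta_k^2:=\mathcal L_k-\mathcal L_{k+1}\ge c\Big(\|\sigma^k\|^2+\|\Delta^k\|^2+\sum_jD_j^k\Big).
\end{equation}
Since $\{x^k\}$ is bounded, so are $\{\sigma^k\}$ and $\{q^k\}$, and $\mathcal L_k$ decreases to a finite limit $\mathcal L^*$.

Consider the definable function $\Psi(x,q)=\varphi(x)+g(x)+h^*(q)-\langle q,x\rangle$ and the points $Z^k=(x^{k+1},q^k)$. The vector
$$\big(\nabla\varphi(x^{k+1})+p^{k+1}-q^k,\ y^k-x^{k+1}\big)\in\partial\Psi(Z^k)$$
has norm $O(\delta_k)$, by \eqref{p} and \eqref{dec}. Since $h^*(q^k)=\langle q^k,y^k\rangle-h(y^k)$,
$$W_k-\Psi(Z^k)=\sum_je_jD_j^k+\frac1\lambda\langle w^k-\Delta^k,y^k-x^{k+1}\rangle+O(\|y^k-x^{k+1}\|^2).$$
Thus $\mathcal L_k-\Psi(Z^k)=O(\delta_k^2)$. It follows that $\Psi(Z^k)\to\mathcal L^*$ and
$$\sum_{l\ge k}\delta_l^2=\mathcal L_k-\mathcal L^*\le|\Psi(Z^k)-\mathcal L^*|+O(\delta_k^2).$$
By Lemma~\ref{lem:KL}, $\sum_k\|\Delta^k\|<\infty$. The limit of $\{x^k\}$ is critical, as we see by passing to the limit in \eqref{p} along a subsequence on which $q^k$ converges.

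{\bf (b)} Take a prime $K>2m+2$ and a $K$-th root of unity $\zeta\ne1$. If $\min\Pi<0$, choose them so that $\Pi(\zeta)<0$, which is possible by continuity. Let $\{\mathbf e_k\}_{k\in\Z_K}$ be the standard basis of $\R^K$, and put
$$x^k=(\zeta^k,\epsilon\mathbf e_k)\in\C\times\R^K,\qquad\epsilon>0 .$$
These $K$ points are linearly independent, and $x^k=U^kx^0$ for an orthogonal map $U$ of order $K$. Define $y^k$ by {\sc Step 1}, and let $w^k$ be the unique $K$-periodic solution of {\sc Step 3}. With $p^k=\nabla g(x^k)$, {\sc Step 2} requires
$$p^{k+1}-q^k=F^k:=\lambda^{-1}(w^k-\Delta^k)-Ly^k=U^kF^0 .$$

For any $\psi:\Z_K\to\R$ there is $p^1$ with $\langle p^1,x^j\rangle=\psi_j$ for all $j$. Put $p^{k+1}=U^kp^1$, $q^k=p^{k+1}-F^k$ and $(E\psi)_j=\sum_le_l\psi_{j-l}$. It suffices to find $\psi$ such that
\begin{equation}\label{goal}
\psi\le0=\psi_1,\qquad(E\psi)_j-(E\psi)_0<\langle F^0,y^j-y^0\rangle\quad(j\ne0).
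\end{equation}
Indeed, after slightly lowering $\psi_j$ for $j\ne1$, both families $(x^k,p^k)$ and $(y^k,q^k)$ satisfy the hypothesis of Lemma~\ref{interp}(b). That lemma gives $g$ and $h$. Taking a larger upper curvature bound for $g$ than for $h$ makes $f$ coercive.

\emph{Case 1: $e_0\ge\dots\ge e_m>0$.} Then $\Pi(\zeta)<0$. As $\|y^1\|=\|y^0\|$,
$$\langle F^0,y^1-y^0\rangle=-\lambda^{-1}|\zeta-1|^2\,\Pi(\zeta)+O(\epsilon^2)>0$$
for small $\epsilon$. Let $\psi=0$ on $\{-m,\dots,1\}$ and $\psi=-T$ elsewhere. Then $(E\psi)_0=(E\psi)_1=0$, and $(E\psi)_j\le-Te_m$ for all other $j$. So \eqref{goal} holds for large $T$.

\emph{Case 2: $e_j<e_{j+1}$ for some $j\le m$.} By scaling, it is enough to find $\psi\le0=\psi_1$ with $(E\psi)_j<(E\psi)_0$ for all $j\ne0$. Suppose that there is none. By separation there is a probability vector $\nu$ on $\Z_K\setminus\{0\}$ with $(E\psi)_0\le\sum_j\nu_j(E\psi)_j$ whenever $\psi\le0=\psi_1$. Extend $e$ by zero to $\Z_K$. Taking $\psi=-1$ at $-i$ and $\psi=0$ elsewhere gives
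\begin{equation}\label{super}
e_i\ge\sum_j\nu_je_{i+j}\qquad(i\ne-1).
\end{equation}
Fix $j$ with $\nu_j>0$. If $\min e<0$, then \eqref{super} makes the set of minimizers invariant under adding $j$. This is impossible, since $K$ is prime and $e_{-1}=0$. Hence $e\ge0$, and $e_0,e_m>0$.

By \eqref{super}, both $-j$ and $m-j$ must then lie in $\{-1,\dots,m\}$ modulo $K$. As $K>2m+2$ and $j\ne0$, this forces $j=1$. So \eqref{super} reads $e_i\ge e_{i+1}$ for $0\le i\le m$, a contradiction.
\end{proof}

\begin{remark}
A negative weight $e_j$ forces $\mathfrak m<0$. Hence linearizing $\varphi-h$ at $x^k+\beta(x^k-x^{k-1})$, with a fixed $\beta>0$ and no safeguard, produces a cycle on some program, however small $\beta$ and $\lambda$ are.
\end{remark}

The algorithm of Maing\'e and Moudafi \cite{MM}, as stated in \cite[Algorithm 4.1]{W}, is
\begin{equation}\label{MMalg}
\begin{aligned}
x^{k+1}&=\prox_{\lambda g}\big(x^k-\lambda(\nabla\varphi(x^k)-q^k)-\mu(\alpha x^k+\beta u^k)\big),\quad q^k\in\partial h(x^k),\\
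u^{k+1}&=u^k-\rho^{-1}\big(\alpha x^k+\beta u^k+\gamma\alpha\Delta^k\big).
\end{aligned}
\end{equation}
Here $\lambda,\mu,\beta>0$ and $\rho=1+\tau\beta+\frac{\alpha+\beta}2$. The standing condition $\tau>-\frac{2+\alpha}{2\beta}$ means that $\rho>\beta/2$.

\begin{corollary}\label{cor:MM}
Put $t=\mu\alpha(\rho-\beta\gamma)$ and
$$\Lambda=2\min\Big\{1+\frac t\beta,\ 1-\frac t{2\rho-\beta}\Big\}.$$
If $\lambda L<\Lambda$ and $\varphi,g,h$ are definable, then every bounded sequence $\{x^k\}$ generated by \eqref{MMalg} has finite length and converges to a critical point. If $\lambda L>\Lambda$, then \eqref{MMalg} cycles on a coercive semi-algebraic program with smooth components.
\end{corollary}

\begin{proof}
With $w^k=-\mu(\alpha x^k+\beta u^k)$, the iteration is Algorithm~\ref{alg} with $m=\ell=0$, $a_0=1-\beta/\rho\in(-1,1)$ and $b_0=-t/\rho$. The map $M(\zeta)=1-b_0/(\zeta-a_0)$ sends the unit circle to the circle with diameter $[M(-1),M(1)]$. Since $M(1)=1+t/\beta$ and $M(-1)=1-t/(2\rho-\beta)$, we get $\min\Pi=(\Lambda-\lambda L)/2$.
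\end{proof}

\section{A bound on acceleration}\label{Sec:5}

We return to the DC setting of Section~\ref{Sec:3}. For a stationary method and $a,b\in\C$, put
$$\chi(\zeta,a,b)=\det\big[R(\zeta)(1,a,0,0)^T,\ R(\zeta)(0,0,1,-b)^T\big].$$
This determinant vanishes exactly when \eqref{rec} has a nonzero solution $\zeta^k(x,ax,y,-by)$. By (M1), $\chi(1,a,b)$ is a nonzero constant multiple of $a-b$. As $\chi$ is affine in $a$, the equation $\chi=0$ defines a real rational function $a=\mathcal A(\zeta,b)$, regular at $\zeta=1$, with $\mathcal A(1,b)=b$.

\begin{lemma}\label{friction}
A cycle-free method satisfies $|\partial_\zeta\mathcal A(1,b)|\ge b$ for every $b>0$.
\end{lemma}

\begin{proof}
Suppose that $\partial_\zeta\mathcal A(1,b)=2tb$ with $|t|<\frac12$. Let $\vartheta=2\pi/K$, $\zeta=e^{\ii\vartheta}$ and $b'=be^{-\ii t\vartheta}$. Then
$$a':=\mathcal A(\zeta,b')=b(1+\ii t\vartheta)+O(\vartheta^2).$$
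For large $K$, the arguments of $a'$ and $b'$ lie in $(-\vartheta/2,\vartheta/2)$. Hence $\langle a',\zeta^j-1\rangle<0$ and $\langle b',\zeta^j-1\rangle<0$ in $\C=\R^2$ whenever $\zeta^j\ne1$. Take a nonzero solution $\zeta^k(x,a'x,y,-b'y)$ of \eqref{rec}. Each of the families $\zeta^k(x,a'x)$ and $\zeta^k(y,b'y)$ is a single point or satisfies the hypothesis of Lemma~\ref{interp}(b). So this solution is a cycle on a planar admissible program with semi-algebraic components, contrary to Theorem~\ref{main}(c).
\end{proof}

For $0<\epsilon<1$, consider the one-dimensional programs
\begin{equation}\label{quad}
g(x)=\tfrac{1+s}2x^2,\qquad h(x)=\tfrac12x^2,\qquad\epsilon\le s\le1 .
\end{equation}
They describe the eigendirections of quadratic objectives with condition number at most $1/\epsilon$. The worst contraction factor of DCA on them is $1/(1+\epsilon)$. The heavy-ball method, applied to $g-h$, can be tuned to reach $(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$. No cycle-free method comes close to this. The use of conformal mapping for such bounds follows \cite{UPS}.

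\begin{theorem}\label{speed}
Let $0<\varrho<1$.
\begin{itemize}
\item[{\bf (a)}] If a cycle-free stationary method, which may depend on $\epsilon$, has $z^k=O(\varrho^k)$ for every run on every program \eqref{quad}, then $\log(1/\varrho)\le2\epsilon/(1-\epsilon)$.
\item[{\bf (b)}] Such a method exists whenever $\varrho>1/(1+2\epsilon)$.
\end{itemize}
Thus the best possible gain over DCA tends to the factor two as $\epsilon\to0$.
\end{theorem}

\begin{proof}
{\bf (a)} The rational function $F(\zeta)=\mathcal A(\zeta,1)-1$ has $F(1)=0$ and, by Lemma~\ref{friction}, $|F'(1)|\ge1$. If $F(\zeta)\in[\epsilon,1]$, then the real and imaginary parts of a nonzero solution $\zeta^k\xi$ are runs on one of the programs \eqref{quad}. So $F$ omits $[\epsilon,1]$ on $|\zeta|>\varrho$. By the open mapping theorem it also omits this interval at $\infty$. Therefore
$$W(t)=\left(\frac{\epsilon-F(\varrho/t)}{1-F(\varrho/t)}\right)^{1/2}$$
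is holomorphic in the unit disc and has positive real part. The Schwarz--Pick lemma gives $|W'(\varrho)|\le2W(\varrho)/(1-\varrho^2)$, that is,
$$\frac{|F'(1)|}{2\varrho}\Big(\frac1\epsilon-1\Big)\le\frac2{1-\varrho^2}.$$
Hence $\log(1/\varrho)\le(1-\varrho^2)/(2\varrho)\le2\epsilon/(1-\epsilon)$.

{\bf (b)} Take Algorithm~\ref{alg} with $\varphi=0$, $m=\ell=0$, $a_0=0$, $0<b_0<1$ and $\lambda=4\epsilon$. It is a stationary method with margin $1-b_0>0$, so it is cycle-free. On \eqref{quad}, its characteristic equation is
$$(1+\lambda+\lambda s)\zeta^2-(1+b_0+\lambda)\zeta+b_0=0 .$$
At $b_0=1$ the discriminant is $\lambda(\lambda-4s)\le0$. Both roots then have modulus $(1+\lambda+\lambda s)^{-1/2}\le1/(1+2\epsilon)$. By continuity, any $b_0<1$ close enough to $1$ will do.
\end{proof}

\begin{remark}
Take \cite[Algorithm 3.1]{W} with $\varphi=0$ and constant regularization parameter $\bar\lambda$, and replace its linesearch by a fixed boosting step $\bar\eta>0$. Then
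$$\mathcal A(\zeta,b)=\frac{(b+\bar\lambda)(1+\bar\eta)}{\zeta+\bar\eta}-\bar\lambda .$$
The inequality of Lemma~\ref{friction} fails for $b>\bar\lambda/\bar\eta$. So every fixed boosting step cycles on some smooth DC program.
\end{remark}

\section{An application to variable selection}\label{Sec:6}

Given a design matrix $X\in\R^{N\times n}$ and a response $Y\in\R^N$, penalized least squares has the form \eqref{problem} with
$$\varphi(x)=\tfrac1{2N}\|Y-Xx\|^2,\qquad g(x)=\nu\|x\|_1,\qquad L=\|X^TX\|/N,$$
where $\nu>0$. For the SCAD penalty treated in \cite{W}, $h$ is smooth. For the capped $\ell_1$ penalty, $h(x)=\nu\sum_j\max\{|x_j|-a,0\}$ with $a>0$, and for the $\ell_1-\ell_2$ penalty, $h(x)=\nu\|x\|$. These two fall outside \cite[Theorem 4.2]{W}. All three programs are semi-algebraic, so Theorem~\ref{inertial}(a) applies to them with any choice of subgradients.

If $X$ has full column rank, $m=0$ and $\mathfrak m>0$, then boundedness is automatic. Indeed, \eqref{KYP} with $\Delta=0$ gives $Q(A\sigma)\le Q(\sigma)$, and so $Q\ge0$. By \eqref{dec}, $f(x^k)\le\mathcal L_1$ for $k\ge1$, while $f$ is coercive.

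As an illustration, take the parameters $\alpha=\beta=1$, $\gamma=0.5$, $\mu=0.1$ and $\rho=1.85$ used for \eqref{MMalg} in \cite[Section 5]{W}. The condition $\lambda L+\mu(\gamma\alpha+\rho)\le1$ imposed there allows $\lambda L\le0.765$. Corollary~\ref{cor:MM} allows $\lambda L<1.9$, and shows that no larger bound is valid for all definable programs.

\section{Conclusion}\label{Sec:7}

For stationary methods on smooth classes satisfying \eqref{flat}, convergence of bounded runs on all definable programs is equivalent to the absence of cycles. For Algorithm~\ref{alg} with definable data, the sign of an explicit margin decides the question even when both convex components are nonsmooth. On the quadratics \eqref{quad}, freedom from cycles limits the asymptotic gain over DCA to a factor two.

We have not decided the case of zero margin, and we give no bound on the dimension of the cycles in Theorem~\ref{main}. The results do not cover linesearches, time-varying coefficients, or several queries to one component per iteration. By Theorem~\ref{speed}, a generally convergent DC algorithm must leave the stationary class to gain asymptotically more than a factor two.

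\end{document}
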